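# Lower Bounds for Reduction-based Algebraic Multigrid on Diamond-Difference Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduction-based algebraic multigrid (AMG) replaces Schur complements by sparse approximations, and triangular transport matrices are regarded as a favorable case. Convergence theory says how accurate these approximations should be, but not how sparse they can be. Here, lower bounds are proved for the diamond-difference discretization of constant-velocity transport in a void, a triangular system with $n$ unknowns and $N$ cells per side. Suppose that error and residual both converge in $\ell^2$, uniformly in $N$, and that the norm of the F-point solver and the length of the coarse stencil are at most a small multiple of $N$. Then, in three dimensions, a coarse-grid operator $\mathcal K$ on $n_c$ points has at least $c\,n^2/(n_c\|\mathcal K\|^2)$ nonzeros, for every CF-splitting. Exact elimination attains this bound up to a constant.

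The result is then extended to hierarchies that coarsen geometrically and have uniformly bounded operators. In three dimensions, uniform weak approximation properties on both interpolation and restriction force the operator complexity of a Petrov–Galerkin hierarchy to grow like a power of $n$.

## 1. Introduction

A multigrid method is scalable if it converges independently of the mesh and its operators have a total of $O(n)$ nonzeros. For transport problems, such a method would replace the sweep, which is cheap but sequential. Manteuffel, Münzenmaier, Ruge, and Southworth [1] proposed reduction based on approximate ideal restriction (AIR) for this purpose. They gave sufficient conditions for $\ell^2$-convergence of error and residual, and argued heuristically that triangular structure keeps stencil growth slow in any dimension. Their experiments on upwind finite elements support this view.

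Here, it is shown that triangular structure is not sufficient. The example is diamond differencing, a standard discretization in neutron transport [2]. Its matrix is sparse, unit lower triangular, and energy stable, with condition number $O(1/h)$. Nevertheless, in three dimensions,

$$\sum_{i,j}|\mathcal K_{ij}|\ \ge\ c\,n$$

for every reduction method that converges uniformly in the sense of [1] and whose reach (Definition 2.2) is a small fraction of the domain. The right side does not depend on the number of C-points. Thus, if $\|\mathcal K\|$ stays bounded, a smaller coarse grid needs *more* nonzeros in total.

The model problem and earlier work are discussed in Section 2. Section 3 proves the two-grid bound, Theorem 3.7, in every dimension. Section 4 derives bounds on operator complexity and shows that the two-grid bound is sharp.

## 2. Reduction for conservative transport

### 2.1. A triangular model problem

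Consider $\mathbf b\cdot\nabla u=q$ on the unit cube in $\mathbb R^d$, $d\ge2$, with inflow data and constant $b_1,\dots,b_d>0$. If $d=2$, assume that $b_1\ne b_2$. Index the cells of a uniform mesh by $x\in\{1,\dots,N\}^d$, with $h=1/N$. In each cell, diamond differencing imposes

$$\sum_a b_a(u_a^{\rm out}-u_a^{\rm in})=hq,\qquad u_a^{\rm out}+u_a^{\rm in}=2\bar u .$$

Take $v(x,a)=\sqrt{b_a}\,u_a^{\rm out}(x)$ as the $n=dN^d$ degrees of freedom (DOFs). After $\bar u$ is eliminated, the map from inflows to outflows of a cell is the reflection

$$Q=2ww^T-I,\qquad w_a=\Big(b_a\big/\textstyle\sum_l b_l\Big)^{1/2}.$$

On the whole lattice $\mathbb Z^d$, define the orthogonal operator

$$(Uv)(x,\cdot)=Q\,\big(v(x-\hat a,a)\big)_{a=1}^d ,$$

where $\hat a$ is the unit step in direction $a$. The system matrix is $A=I-L$, where $L$ is the principal submatrix of $U$ on the cube.

For a DOF $i=(x,a)$, let $\mathbf e_i$ be its coordinate vector and put

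$$t(i)=\sum_l x_l,\qquad \operatorname{in}(i)=\min_l x_l,\qquad \operatorname{out}(i)=\min_l\,(N+1-x_l).$$

A level set of $t$ is called a *wavefront*. Because $U$ maps each wavefront to the next, $A$ is unit lower triangular. It has at most $d+1$ nonzeros per row, $\|A\|\le2$, and $\|A^{-1}\|\le dN$.

### 2.2. Reduction methods

Split the DOFs into F-points and $n_c$ C-points. A *reduction method* is a stationary iteration with preconditioner

$$M^{-1}=\begin{bmatrix}I&\widehat W\\0&I\end{bmatrix}\begin{bmatrix}\Delta&0\\0&\mathcal K^{-1}\end{bmatrix}\begin{bmatrix}I&0\\ Z&I\end{bmatrix},\tag{2.1}$$

where $\Delta$ and $\mathcal K$ are nonsingular. Coarse-grid correction with $P=[W;I]$ and $R=[Z\ \ I]$, followed by F-relaxation, has this form [1, Section 3.1]. Here, all four blocks are arbitrary real matrices. In particular, the transfer operators may be dense, and $\mathcal K$ need not equal $RAP$.

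Error and residual propagation are given by $\mathcal E=I-M^{-1}A$ and $\mathcal R=I-AM^{-1}$.

**Definition 2.1 (Convergence).** The method is *$\gamma$-convergent* if $\sum_{k\ge0}\|\mathcal E^k\|\le\gamma$ and $\sum_{k\ge0}\|\mathcal R^k\|\le\gamma$.

This includes bounds $\|\mathcal E^k\|,\|\mathcal R^k\|\le C\rho^k$ as obtained in [1, Section 3.2]. Neither operator has to be a contraction.

**Definition 2.2 (Reach).** The method has *reach* $\tau$, a positive integer, if $\|\Delta\|\le\tau$ and $\mathcal K_{ij}=0$ whenever $|t(i)-t(j)|>\tau$.

Some limit on reach is needed to exclude the sweep itself. If only the last cell is coarse and $\Delta=A_{ff}^{-1}$, then $\mathcal K=I$ gives an exact method of reach $dN$.

### 2.3. Relation to existing results

Variants of AIR and their parallel performance are studied in [3, 4, 5], and norm-based convergence theory is developed in [1, 6, 7]. For directed Laplacians, sparse approximate elimination is known to be possible with nearly linear fill [8, 9]. That theory applies, after diagonal scaling, to first-order upwinding, which is obtained from our problem by replacing $Q$ with $ww^T$. It relies on a sign pattern that diamond differencing lacks.

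Lower bounds for exact elimination on meshes [10] and for exact parallel sweeps [11] are based on the graph and do not allow approximation. Engquist and Zhao [12] do allow approximation, but bound the rank of oscillatory Green's functions rather than the sparsity of Schur complements.

The closest work concerns parallel-in-time methods. The importance of coarse-grid phase errors is shown in [13], and necessary conditions for convergence are given in [14]. Sparse coarse operators for advection are optimized in [15], which also discusses why a lack of dissipation is harmful. In these works, C-points are whole time levels. I am not aware of an earlier sparsity bound for convergent reduction that holds over all CF-splittings.

Several ideas below are borrowed. For an exact method, the trace used in Section 3 is a form of Kac's return-time formula [16]. Related identities for unitary dynamics appear in [17] and in Kitaev's flow of a unitary matrix [18, Appendix C]. Testing a sparse object against a flat one is familiar from uncertainty principles [19]. The main new step is to show that convergence alone keeps this trace large.

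## 3. Density of the coarse-grid operator

### 3.1. Framework

Throughout this section, $M$ is a $\gamma$-convergent reduction method of reach $\tau$. Constants, including those implied by $\lesssim$, depend only on $d$, $\mathbf b$, and $\gamma$. Matrices defined on a subset of DOFs are padded with zeros. The nuclear norm is denoted by $\|\cdot\|_*$, so that $|\operatorname{tr}(XY)|\le\|X\|\|Y\|_*$.

The goal is to construct a matrix with small entries whose product with $\mathcal K$ has trace of order $n$. Define

$$J=A^{-1}M=\sum_k\mathcal E^k,\qquad J'=MA^{-1}=\sum_k\mathcal R^k .$$

Then $\|J\|,\|J'\|\le\gamma$ and $AJ=J'A$. By (2.1), $M_{ff}=\Delta^{-1}$ and $\mathcal K$ is the Schur complement of $M$. Therefore,

$$\mathcal K=M-M\Delta M=M-A(J\Delta J')A.\tag{3.1}$$

In particular, if the supports of $\mathbf v$ and $\mathbf u$ are more than $\tau$ wavefronts apart, then

$$|\langle M\mathbf v,\mathbf u\rangle|\le\gamma^2\tau\,\|A\mathbf v\|\,\|A^*\mathbf u\|.\tag{3.2}$$

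Next, let $\mathbf v_t$ be the part of $\mathbf v$ on wavefront $t$. Multiply the inequality $\|\mathbf v_t\|-\|\mathbf v_{t-1}\|\le\|(A\mathbf v)_t\|$ by $\|\mathbf v_t\|+\|\mathbf v_{t-1}\|$ and sum. This yields $\|\mathbf v_t\|^2\le2\|\mathbf v\|\|A\mathbf v\|$. Applied to $J\mathbf v$, it gives

$$|(J\mathbf v)_i|\le\gamma\,(2\|\mathbf v\|\,\|A\mathbf v\|)^{1/2}.\tag{3.3}$$

Finally, define the Hilbert norm

$$\|\mathbf v\|_\tau^2=\tau\|A\mathbf v\|^2+N^{-1}\|\mathbf v\|^2 .$$

### 3.2. Consequences of convergence

The first lemma shows that, for algebraically smooth vectors, $J$ acts almost independently on each wavefront.

**Lemma 3.1 (Locality).** If $\mathbf v$ vanishes on the wavefront containing $i$, then

$$|(J\mathbf v)_i|\lesssim\big(N/\operatorname{out}(i)\big)^{1/2}\,\|\mathbf v\|_\tau .$$

*Proof.* Let $o=\operatorname{out}(i)\le N$. It suffices to show that

$$|(J\mathbf v)_i|\lesssim\tau^{1/2}\|A\mathbf v\|+o^{-1/2}\|\mathbf v\|.$$

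If $o<2\tau$, this follows from (3.3) and the arithmetic–geometric mean inequality. Assume that $o\ge2\tau$.

For integers $k<o$, let $\mathbf z_k$ be the restriction of $U^k\mathbf e_i$ to the cube. These vectors have disjoint supports and norm at most one. No cell in the support of $U^k\mathbf e_i$ has a coordinate above $N$, so $L^*\mathbf z_k=\mathbf z_{k-1}$. For an integer interval $S\subset(-\infty,o)$, define

$$\mathbf u_S=\frac1{|S|}\sum_{k\in S}\sum_{l\le k}\mathbf z_l,\qquad\text{so that}\qquad A^*\mathbf u_S=\frac1{|S|}\sum_{k\in S}\mathbf z_k .$$

Thus $\|A^*\mathbf u_S\|\le|S|^{-1/2}$. For any $\mathbf y$, telescoping $A^*\mathbf z_k=\mathbf z_k-\mathbf z_{k-1}$ gives $|\langle\mathbf y,\mathbf z_k\rangle-y_i|\le|k|^{1/2}\|A\mathbf y\|$. Taking $\mathbf y=J\mathbf p$ and averaging over $S\subset[-2\tau,2\tau]$ yields, for every $\mathbf p$,

$$|(J\mathbf p)_i|\le|\langle M\mathbf p,\mathbf u_S\rangle|+\gamma(2\tau)^{1/2}\|A\mathbf p\|.\tag{3.4}$$

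Write $\mathbf v=\mathbf v^-+\mathbf v^+$ for the parts before and after wavefront $t(i)$. Then $A\mathbf v^-$ and $A\mathbf v^+$ have disjoint supports, so $\|A\mathbf v^\pm\|\le\|A\mathbf v\|$.

For $\mathbf v^+$, take $S=(-2\tau,-\tau]$. Then (3.2) applies and gives $|\langle M\mathbf v^+,\mathbf u_S\rangle|\le\gamma^2\tau^{1/2}\|A\mathbf v\|$.

For $\mathbf v^-$, take $S=[\tau,2\tau)$ and $S'=[\tau,o)$. The difference $\mathbf u_S-\mathbf u_{S'}$ is supported beyond wavefront $t(i)+\tau$, so (3.2) gives

$$|\langle M\mathbf v^-,\mathbf u_S-\mathbf u_{S'}\rangle|\le2\gamma^2\tau^{1/2}\|A\mathbf v\|.$$

Moreover, $|\langle M\mathbf v^-,\mathbf u_{S'}\rangle|=|\langle J\mathbf v^-,A^*\mathbf u_{S'}\rangle|\le\gamma(2/o)^{1/2}\|\mathbf v\|$. Inserting these bounds into (3.4) completes the proof. ∎

Call $\mathbf v^i$ an *extension* of $\mathbf e_i$ if it agrees with $\mathbf e_i$ on wavefront $t(i)$.

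**Lemma 3.2 (Positivity).** For any choice of extensions,

$$\sum_i(J\mathbf v^i)_i\ \ge\ \frac n2-C\sum_i\big(N/\operatorname{out}(i)\big)^{1/2}\|\mathbf v^i\|_\tau .$$

*Proof.* Define an inner product by $[\mathbf v,\mathbf v]=\sum_{k\ge0}\|\mathcal E^k\mathbf v\|_\tau^2$. Since $A\mathcal E=\mathcal RA$,

$$\|\mathbf v\|_\tau^2\le[\mathbf v,\mathbf v]\le\gamma^2\|\mathbf v\|_\tau^2 .$$

In this inner product, $\mathcal E$ has norm at most one. Because $\mathcal EJ\mathbf v=J\mathbf v-\mathbf v$, it follows that $[J\mathbf v,\mathbf v]\ge\frac12[\mathbf v,\mathbf v]$.

Fix a wavefront with $\nu$ DOFs. Let $\Pi$ be the $[\cdot,\cdot]$-orthogonal projection whose kernel consists of the vectors vanishing on this wavefront. It has rank $\nu$, so $\operatorname{tr}(J\Pi)\ge\nu/2$. Also, $\Pi\mathbf v=\sum_iv_i\,\Pi\mathbf v^i$, where $i$ runs over the wavefront. Hence

$$\sum_i(J\Pi\mathbf v^i)_i=\operatorname{tr}(J\Pi)\ge\nu/2 .$$

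The vector $\mathbf v^i-\Pi\mathbf v^i$ vanishes on the wavefront and has $\tau$-norm at most $\gamma\|\mathbf v^i\|_\tau$. Apply Lemma 3.1 to it and sum over all wavefronts. ∎

### 3.3. A test matrix

Fix a smooth real function $\eta$, supported in $[-1,1]$, with $\eta(\sigma)=\sigma$ for $|\sigma|\le\frac12$. For $r>0$, let $y_r(k)=r\eta(k/r)$, and note that $|y_r(k)|\lesssim|k|$. For a finitely supported sequence $f$, write $f(U)=\sum_kf(k)U^k$.

Let $s$ be an integer with $2\tau\le s\le N$. Let $\chi$ be the diagonal operator with entries

$$\chi_i=\min\Big\{1,\frac{\min(\operatorname{in}(i),\operatorname{out}(i))-1}{s}\Big\}$$

in the cube, and zero outside. The commutator $D=U\chi-\chi U$ is supported in the cube, and $\|D\|\le1/s$. The test matrix is

$$Y=\chi\,y_s(U)\,\chi .$$

Since $M=AJ$, we have $\operatorname{tr}(MY)=\sum_i(JYA\mathbf e_i)_i$. This sum is now compared with the one in Lemma 3.2.

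Call $i$ *interior* if $\min(\operatorname{in}(i),\operatorname{out}(i))\ge2s+2$. All but $O(ns/N)$ DOFs are interior. For interior $i$,

$$YA\mathbf e_i=f(U)\mathbf e_i,\qquad f(k)=y_s(k)-y_s(k-1).$$

Because $f(0)=1$, this is an extension, which we take as $\mathbf v^i$.

Put $r_i=\min(s,\operatorname{in}(i))$. For the other DOFs, let $\mathbf v^i$ be the restriction to the cube of $\sum_k(1-|k|/r_i)_+U^k\mathbf e_i$. This sum involves no cell with a coordinate below one, so applying $A$ to its restriction is the same as restricting its image under $I-U$. In both cases, orthonormality of the vectors $U^k\mathbf e_i$ gives

$$\|\mathbf v^i\|^2\lesssim r_i,\qquad\|A\mathbf v^i\|^2\lesssim1/r_i .\tag{3.5}$$

Consequently,

$$\|\mathbf v^i\|_\tau\lesssim(\tau/s)^{1/2}+(\tau/\operatorname{in}(i))^{1/2}+(s/N)^{1/2}.$$

Bounding $\operatorname{in}(i)^{-1/2}$ by $\sum_lx_l^{-1/2}$, and likewise for $\operatorname{out}(i)$, shows that

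$$\sum_i\operatorname{out}(i)^{-1/2}\lesssim nN^{-1/2},\qquad\sum_i\big(\operatorname{in}(i)\operatorname{out}(i)\big)^{-1/2}\lesssim n/N .$$

The error term in Lemma 3.2 is therefore $O\big(n\sqrt{\tau/s}+n\sqrt{s/N}\big)$.

It remains to replace $\mathbf v^i$ by $YA\mathbf e_i$ at the DOFs that are not interior. For every $i$, we have $YA\mathbf e_i=\chi\mathbf p$, where

$$\mathbf p=\chi_if(U)\mathbf e_i+y_s(U)(\chi_iI-\chi)U\mathbf e_i .$$

The vector $(\chi_iI-\chi)U\mathbf e_i$ lies on one wavefront and has norm at most $1/s$. Hence $\|\mathbf p\|\lesssim s^{1/2}$ and

$$\|A\chi\mathbf p\|\le\|(I-U)\mathbf p\|+\|\mathbf p\|/s\lesssim s^{-1/2}.$$

By (3.3) and (3.5), both $(JYA\mathbf e_i)_i$ and $(J\mathbf v^i)_i$ are $O(1)$. The replacement thus changes the sum by $O(ns/N)$. This proves the following lemma.

**Lemma 3.3 (Trace inequality).** If $2\tau\le s\le N$, then

$$\operatorname{tr}(MY)\ge\frac n2-Cn\Big(\sqrt{\tau/s}+\sqrt{s/N}\Big).$$

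### 3.4. Dispersion

The entries of $U^k$ decay slowly in certain directions, so a small set of frequencies is now removed. Identify each wavefront of $\mathbb Z^d$ with $\mathbb Z^{d-1}$ through its first $d-1$ coordinates. Then $U$ acts between wavefronts with symbol

$$\widehat U(\xi)=Q\operatorname{diag}(e^{-\mathrm i\xi_1},\dots,e^{-\mathrm i\xi_{d-1}},1).$$

A *filter* $\Theta$ is a scalar Fourier multiplier with values in $[0,1]$, applied on every wavefront. It is positive semidefinite and commutes with $U$. Its diagonal entries all equal the mean $\bar\theta$ of the multiplier.

**Lemma 3.4 (Dispersion).** For each $\epsilon>0$, there is a filter $\Psi$ with mean at least $1-\epsilon$ such that, for all $i,j$ and $k\ne0$,

$$|(\Psi U^k)_{ij}|\le C_\epsilon|k|^{-(d-1)/2}.$$

*Proof.* Put $\xi_d=0$ and $\phi_a=\xi_a+\omega$. Direct substitution shows that the vector with entries $w_a/(1+e^{-\mathrm i\phi_a})$ is an eigenvector of $\widehat U(\xi)$ with eigenvalue $e^{\mathrm i\omega}$ whenever

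$$g(\phi):=\sum_ab_a\sigma_a=0,\qquad\sigma_a=\tan(\phi_a/2).$$

Suppose that the $\xi_a$ are distinct modulo $2\pi$. As a function of $\omega$, $g$ has $d$ poles on the circle and increases strictly between them. Its $d$ simple zeros give all eigenvalues and depend smoothly on $\xi$.

The gradient of $g$ has entries $g_a=b_a(1+\sigma_a^2)/2$, and its Hessian is $\operatorname{diag}(\sigma_ag_a)$. Where all $\sigma_a\neq0$, the Gaussian curvature of the surface $g=0$ is a nonzero multiple of the bordered Hessian determinant, and hence of

$$\sum_a\frac{g_a}{\sigma_a}=\frac12\sum_a\frac{b_a}{\sigma_a}.$$

This rational function does not vanish identically on the hyperplane $\sum_a b_a\sigma_a=0$. Indeed, label the directions so that $b_d$ is smallest, and let $B=b_1+\dots+b_{d-1}>b_d$. At $\sigma=(1,\dots,1,-B/b_d)$, we have $\sum_a b_a/\sigma_a=B-b_d^2/B>0$.

The points of zero curvature therefore form a null set in the hyperplane. So does their image under the smooth map $\sigma\mapsto\xi$. On an open set of $\xi$ of full measure, all eigenvalues are thus simple and the graphs of all branches $\omega(\xi)$ have nonzero curvature. Choose a smooth multiplier, compactly supported in this set, with values in $[0,1]$ and mean at least $1-\epsilon$.

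After a partition of unity, each entry of $\Psi U^k$ is a finite sum of integrals

$$\int\alpha(\xi)\,e^{\mathrm i(k\omega(\xi)+x\cdot\xi)}\,d\xi,$$

with smooth, compactly supported amplitudes independent of $x$ and $k$. The Fourier transform of a smooth, compactly supported density on a hypersurface in $\mathbb R^d$ with nonzero Gaussian curvature is $O(|\zeta|^{-(d-1)/2})$ [20, Chapter VIII, Section 3]. Apply this with $\zeta=(x,k)$. ∎

For a filter $\Theta$ and $r>0$, define $Y_r^\Theta=\chi\,\Theta\,y_r(U)\,\chi$, with $\chi$ as before.

**Lemma 3.5 (Nuclear norms).** With constants independent of $\Theta$,

$$\|Y_s^\Theta A\|_*\lesssim\bar\theta n,\qquad\|AY_s^\Theta A\|_*\lesssim n/s .$$

Furthermore, any principal submatrix of $Y_r^\Theta$ of order $\nu$ has nuclear norm $O(r\nu)$.

*Proof.* Let $\Gamma_\omega$ have entries $e^{\mathrm i\omega k}(\Theta U^k)_{ij}$, where $k=t(i)-t(j)$. This is the Gram matrix of the vectors $\Theta^{1/2}(e^{\mathrm i\omega}U)^{-t(i)}\mathbf e_i$. Hence a principal submatrix of order $\nu$ has nuclear norm $\bar\theta\nu$.

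Writing $\eta(\sigma)=\int\hat\eta(\lambda)e^{\mathrm i\lambda\sigma}d\lambda$, with $\hat\eta$ rapidly decreasing, gives

$$Y_r^\Theta=r\int\hat\eta(\lambda)\,\chi\Gamma_{\lambda/r}\chi\,d\lambda .$$

This proves the last claim. Next, $U\Gamma_\omega=\Gamma_\omega U=e^{-\mathrm i\omega}\Gamma_\omega$ entrywise. On the cube, it follows that

$$A\chi\Gamma_\omega=\big((1-e^{-\mathrm i\omega})\chi-D\big)\Gamma_\omega,\qquad\Gamma_\omega\chi A=\Gamma_\omega\big((1-e^{-\mathrm i\omega})\chi+D\big).$$

For $\omega=\lambda/s$, both factors in parentheses have norm at most $(|\lambda|+1)/s$. Integration gives the other two claims. ∎

### 3.5. The two-grid bound

The next lemma allows a small perturbation, which is needed in Section 4.

**Lemma 3.6 (Density).** There is a constant $c>0$ with the following property. Let $M$ be $\gamma$-convergent with reach $\tau\le cN$. Suppose that

$$K=M-AXA+H,\qquad\|X\|\le\gamma^2\tau,\qquad\|H\|\le c/\tau,$$

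and that $K$ vanishes outside a principal submatrix of order $n_c$. Then

$$\operatorname{nnz}(K)\ \ge\ \begin{cases}\dfrac{c\,n}{\|K\|^{2}}\,\dfrac{n}{\tau n_c},&d=2,\\[3mm]\dfrac{c\,n}{\|K\|^{d-1}}\Big(\dfrac n{n_c}\Big)^{d-2},&d\ge3.\end{cases}\tag{3.6}$$

If $d=3$, then also $\sum_{i,j}|K_{ij}|\ge cn$.

*Proof.* With $\Psi$ from Lemma 3.4,

$$\operatorname{tr}(KY_s^\Psi)=\operatorname{tr}(MY)-\operatorname{tr}(JY_s^{I-\Psi}A)-\operatorname{tr}(XAY_s^\Psi A)+\operatorname{tr}(HY_s^\Psi).$$

Lemmas 3.3 and 3.5 give

$$|\operatorname{tr}(KY_s^\Psi)|\ge\frac n2-Cn\Big(\sqrt{\tau/s}+\sqrt{s/N}+\epsilon+s\|H\|\Big),$$

with $C$ independent of $\epsilon$. Fix $\epsilon$ small, take $s$ to be a large fixed multiple of $\tau$, and then choose $c$ small. This ensures that $s\le N$ and

$$|\operatorname{tr}(KY_s^\Psi)|\ge n/4.\tag{3.7}$$

By Lemma 3.4, an entry of $Y_s^\Psi$ joining wavefronts $k$ apart is $O(k^{(3-d)/2})$ for $1\le k\le s$, and zero otherwise. All entries are therefore $O(\sqrt\tau)$ if $d=2$ and $O(1)$ if $d=3$. The claims for these dimensions follow from (3.7) and

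$$\sum_{i,j}|K_{ij}|\le\operatorname{nnz}(K)^{1/2}\|K\|_F\le\big(\operatorname{nnz}(K)\,n_c\big)^{1/2}\|K\|.\tag{3.8}$$

For $d>3$, short connections must be removed first. Lemma 3.5 gives $|\operatorname{tr}(KY_r^\Psi)|\le C_1rn_c\|K\|$ for all $r>0$. Choose $r=n/(8C_1n_c\|K\|)$. Then (3.7) implies that $r<s$ and

$$|\operatorname{tr}\big(K(Y_s^\Psi-Y_r^\Psi)\big)|\ge n/8 .$$

Since $y_s(k)=y_r(k)$ for $|k|\le r/2$, the entries of $Y_s^\Psi-Y_r^\Psi$ are $O(r^{(3-d)/2})$. Now (3.8) yields $\operatorname{nnz}(K)\gtrsim n^2r^{d-3}/(n_c\|K\|^2)$, which is (3.6). ∎

**Theorem 3.7 (Two-grid lower bound).** Let $A$ be the matrix of Section 2.1. For every $\gamma\ge1$, there is a constant $c=c(d,\mathbf b,\gamma)>0$ such that the following holds. For every CF-splitting and every $\gamma$-convergent reduction method of reach $\tau\le cN$, the coarse-grid operator $\mathcal K$ satisfies (3.6). In particular, for $d=3$,

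$$\sum_{i,j}|\mathcal K_{ij}|\ge cn,\qquad\operatorname{nnz}(\mathcal K)\ge\frac{c\,n^2}{n_c\|\mathcal K\|^2}.$$

*Proof.* By (3.1), Lemma 3.6 applies with $X=J\Delta J'$ and $H=0$. ∎

## 4. The multilevel case

### 4.1. Operator complexity

Consider nonsingular operators $A_0=A,A_1,\dots,A_m$ on nested sets of C-points of sizes $n_\ell$. Assume that, for fixed $\beta<1$ and $\kappa\ge2$,

$$n_{\ell+1}\le\beta n_\ell,\qquad n_m\le n/N,\qquad\|A_\ell\|\le\kappa.\tag{4.1}$$

The norm bound refers to the coarse operators without rescaling. Operator complexity is

$$\mathrm{OC}=\sum_\ell\operatorname{nnz}(A_\ell)\big/\operatorname{nnz}(A).$$

Let $W_\ell$, $Z_\ell$, and $\Delta_\ell$ denote the interpolation weights, restriction weights, and F-relaxation on level $\ell$. Three settings are considered.

**(a) Uniform V-cycle convergence.** The norms of $W_\ell$, $Z_\ell$, and $\Delta_\ell$ are at most $\kappa$, and $A_\ell$ couples wavefronts at most $\kappa^\ell$ apart. For every $\ell$, the V-cycle with post-F-relaxation and an exact solve on level $\ell$ is $\gamma$-convergent.

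**(b) Approximation properties.** On each level, $A_{\ell+1}=R_\ell A_\ell P_\ell$ and, for all $\mathbf v$,

$$\|\mathbf v_f-W_\ell\mathbf v_c\|\le\kappa\|A_\ell\mathbf v\|,\qquad\|\mathbf v_f-Z_\ell^*\mathbf v_c\|\le\kappa\|A_\ell^*\mathbf v\|.$$

These are the two weak approximation properties in the form used in [1, Section 3.2].

**(c) Accurate reduction.** On each level, $\|(A_\ell)_{ff}^{-1}\|\le\kappa$, and $A_{\ell+1}$ differs from the Schur complement of $A_\ell$ by at most $\delta$ in norm.

Settings (b) and (c) assume nothing about relaxation, cycling, or Krylov acceleration. Setting (c) includes AIR with bounded interpolation and bounded $A_{ff}^{-1}$. There, $\delta$ is at most a multiple of $\|ZA_{ff}+A_{cf}\|$, plus the norm of any filtered entries.

**Theorem 4.1 (Polynomial growth).** Let $d\ge3$ and assume (4.1). There are constants $c,\alpha>0$, depending only on $d,\mathbf b,\beta,\kappa$, and, in setting (a), on $\gamma$, such that

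$$\mathrm{OC}\ge cN^\alpha\ \text{ in settings (a) and (b)},\qquad\mathrm{OC}\ge c\min(N,1/\delta)^\alpha\ \text{ in setting (c)}.$$

*Proof.* In setting (a), let $\widehat P_j=(I-\Delta_jA_j)P_j$, whose C-point block is the identity. The cycle truncated at level $\ell$ has the form (2.1), with $\mathcal K=A_\ell$ and

$$\Delta=\sum_{j<\ell}\widehat P_0\cdots\widehat P_{j-1}\,\Delta_j\,R_{j-1}\cdots R_0 .$$

It thus has reach $\Lambda^\ell$ for an integer $\Lambda=\Lambda(\kappa)\ge2$. Theorem 3.7 applies whenever $\Lambda^\ell\le cN$.

In the other two settings,

$$A_{\ell+1}=A_\ell-A_\ell X_\ell A_\ell+H_\ell,\qquad\|H_\ell\|\le\delta.\tag{4.2}$$

For (c), take $X_\ell=(A_\ell)_{ff}^{-1}$. For (b), the padded transfer operators satisfy $P_\ell=I-X_PA_\ell$ and $R_\ell=I-A_\ell X_R$ on level $\ell$, with $\|X_P\|,\|X_R\|\le\kappa$. Take $X_\ell=X_P+X_R-X_RA_\ell X_P$ and $\delta=0$.

Enlarge $\kappa$ to an integer that also bounds $\|X_\ell\|$, and put $\mu=1+\kappa^2$. Starting from $G_0=G_0'=I$, define

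$$G_{j+1}=(I-A_jX_j)G_j,\qquad G_{j+1}'=G_j'(I-X_jA_j).$$

By induction, $\|G_j\|,\|G_j'\|\le\mu^j$, and both $G_jA$ and $AG_j'$ are within $\delta(\mu^j-1)$ of $A_j$. Hence

$$\|A_jX_jA_j-AG_j'X_jG_jA\|\le3\kappa^2\delta\mu^{2j}.$$

Summing (4.2) gives $A_\ell=A-AXA+H$, where

$$X=\sum_{j<\ell}G_j'X_jG_j,\qquad\|X\|\le\mu^{2\ell},\qquad\|H\|\le2\delta\mu^{2\ell}.$$

The choice $M=A$, with no F-points, is a $1$-convergent method of every reach. Apply Lemma 3.6 with $\tau=\Lambda^\ell$ and $\Lambda=\mu^2$.

In every setting, then, (3.6) holds for $A_\ell$ whenever $\Lambda^\ell\le c'N_*$. Here, $N_*=N$ in (a) and (b), and $N_*=\min(N,\delta^{-1/2})$ in (c).

If no level qualifies, $N_*$ is bounded and the claim follows from $\mathrm{OC}\ge1$. Otherwise, take the last qualifying level $\ell$. If $\ell=m$, then $n/n_\ell\ge N$. If $\ell<m$, then

$$n/n_\ell\ge\beta^{-\ell}\ge\beta\,(c'N_*)^{\log(1/\beta)/\log\Lambda}.$$

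Insert this into (3.6) and use $\operatorname{nnz}(A)\le(d+1)n$. ∎

The exponent is explicit when reach grows in proportion to the coarsening ratio.

**Corollary 4.2 (Proportional reach).** Let $d\ge2$, and assume (4.1) and setting (a). Suppose also that $n_{\ell+1}\ge n_\ell/\kappa$, and that the cycle truncated at level $\ell$ has reach at most $\kappa n/n_\ell$. Then, with $c=c(d,\mathbf b,\beta,\kappa,\gamma)>0$,

$$\mathrm{OC}\ge c\log N\quad(d=2),\qquad\mathrm{OC}\ge cN^{d-2}\quad(d\ge3).$$

*Proof.* Theorem 3.7 applies to each level for which $n/n_\ell$ is below a fixed multiple of $N$. It bounds $\operatorname{nnz}(A_\ell)$ below by a multiple of $n(n/n_\ell)^{d-2}$. For large $N$, the number of such levels is of order $\log N$, and the last has $n/n_\ell$ of order $N$. ∎

### 4.2. Sharpness

For $1\le p\le N$, let the C-points be the wavefronts whose index is divisible by $p$. Counting along grid lines gives $n/(2p)\le n_c\le2n/p$. Exact reduction has $M=A$ and

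$$\mathcal K=I-(L^p)_{cc},\qquad\Delta=\sum_{k<p}L_{ff}^k .$$

Thus $\gamma=1$, the reach is $p$, and $\|\mathcal K\|\le2$. A row of $L^p$ has at most $d(p+1)^{d-1}$ nonzeros, so $\operatorname{nnz}(\mathcal K)=O(np^{d-2})$.

For $N=2^m$, the choices $p=2^\ell$ give cyclic reduction. On every level, $A_{ff}=I$, so this is the Neumann AIR method of [1] with degree zero and no dropping. With ideal interpolation, it satisfies (4.1), settings (a)–(c) with $\delta=0$, and the hypotheses of Corollary 4.2. Summing over levels gives the following.

**Proposition 4.3 (Sharpness).** Exact reduction attains (3.6), up to a constant, for every coarsening factor $p\le cN$. For $N=2^m$, cyclic reduction attains the bounds of Corollary 4.2. The least operator complexity in that class is therefore $\Theta(\log n)$ for $d=2$ and $\Theta(n^{1/3})$ for $d=3$.

**Remark 4.4 (Source of the obstruction).** If $d=2$ and $b_1=b_2$, then $Q$ is a permutation and cyclic reduction creates no fill. Dispersion is therefore essential. So is the restriction to reduction methods: $A^{-1}$ is a block convolution and can be applied by fast Fourier transforms in $O(n\log n)$ operations.

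## 5. Conclusions

For diamond-difference transport, a uniformly convergent reduction method with limited reach and a bounded coarse-grid operator cannot be much sparser than exact wavefront elimination. In three or more dimensions, at a given coarse-grid size, it saves at most a constant factor, whatever the CF-splitting. Under (4.1), the two approximation properties of [1] also rule out bounded operator complexity in those dimensions. Scalability of AIR must therefore rest on more than sparsity, stability, and triangular structure.

The results do not apply to the dissipative upwind finite elements tested in [1], and the constants have not been evaluated. Outside settings (b) and (c), they also leave open methods that converge uniformly only in the residual, or only with Krylov acceleration.
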